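# Distributed Optimization on Directed Graphs: One Scalar of Memory Separates Exponential from Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the convex objectives of a directed network have a common minimizer, the nodes can reach it while storing nothing but their estimates. This paper shows that doing so takes exponential time in the worst case. We allow every time-invariant, locally Lipschitz law of bounded gain by which identical nodes turn their gradient and the relative states of their neighbors into a velocity, provided that it converges uniformly on switching networks of at most four nodes. The law may be nonsmooth and tuned to the number $N$ of nodes. If the decision variable has dimension at least three, every such law needs time $2^{\Omega(N)}$ on some fixed strongly connected graph. On time-varying graphs the same holds in dimension two, and it fails in dimension one. We then give a law with one auxiliary scalar per node whose convergence time is cubic in $N$ and independent of the dimension. It needs no identifiers, out-degrees, clock, special initialization or knowledge of the network.

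## 1 Introduction

### 1.1 Motivation

In distributed optimization, each node of a network observes one term of a sum and the states of a few other nodes, and all nodes must agree on a minimizer of the sum. Shi, Proutiere and Johansson [1] asked what performance is attainable once the information and the computing power of a node are prescribed. They studied *memoryless* nodes, whose only state is their estimate. In their model, optimal consensus is achievable exactly when the local objectives have a common minimizer. Under that condition it is achievable even on time-varying directed graphs.

This settles which problems can be solved, but not how fast. Linear averaging can take exponential time on an unbalanced digraph. The model of [1], however, admits arbitrary nonlinear laws, and a law such as "follow the largest neighbor" is indifferent to imbalance. Is the exponential time a defect of the known laws or a limit of the model? If it is a limit, how much more must a node store to escape it? We answer both questions for identical nodes that use relative measurements.

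### 1.2 Related Works

The common-minimizer problem includes convex feasibility and consistent linear equations. Convergence on time-varying graphs was proved in [1, 2, 3], with geometric convergence for linear equations in [4, 5]. These methods rest on linear averaging, which is exponentially slow on chains with arcs leading back to one end; see [7]. Our hard graphs are modeled on those chains. The general rate bounds for push-sum optimization [6] also deteriorate exponentially with $N$.

Lower bounds that allow unlimited memory are polynomial in $N$ [11, 12]. With restricted memory, linear single-state methods cannot minimize a general sum exactly [13]. The closest predecessor of our bounds is due to Olshevsky and Tsitsiklis [9], who proved that smooth single-state averaging needs time $\Omega(N^2)$. The effect of wider classes of laws and of extra variables was raised in [10, Section 6.5]. We know of no earlier superpolynomial bound for general nonsmooth laws. Our proof derives linear structure from correctness on all convex objectives. A result of a similar flavor, for centralized gradient aggregation, appears in [14].

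On the positive side, Charron-Bost, Függer and Nowak [8] reach approximate consensus in linear time, using extra variables, synchronized phases and a known bound on $N$. Our law needs neither phases nor such a bound. It lets a monotone scalar arbitrate between neighbors, an idea found in constraints consensus [15] and in Nakamoto's rule of following the chain with the most work [16].

### 1.3 Main Contribution

Let $m$ be the dimension of the decision variable, $T$ the time scale of connectivity, and $\epsilon$ the relative accuracy. We prove the following.

- For $m\ge3$, every convergent memoryless law needs time $(3/2)^{\lfloor (N-2)/3\rfloor}$ on some fixed digraph with in-degrees at most two. The accuracy is $N^{-1/(m-1)}/140$, which is at least $1/280$ when $m\ge1+\log_2N$.
- For $m\ge2$, every convergent memoryless law needs time $(3/2)^{\lfloor (N-2)/4\rfloor}$ on time-varying digraphs, at accuracy $1/(20N^2)$.
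- One law with a single auxiliary scalar per node needs time at most $81N^3T^2/\epsilon^2$, for all $m,N,T$ and $\epsilon$. Under an error bound it converges geometrically, with a polynomial time constant.

Thus a common minimizer makes memory unnecessary for convergence, but not for convergence in polynomial time.

### 1.4 Paper Organization

Section 2 collects the tools and Section 3 defines the model. Section 4 derives the structure of convergent laws and proves the bound for fixed graphs. Section 5 treats time-varying graphs, without and with memory, and discusses sharpness. Section 6 concludes.

## 2 Preliminaries

We write $\mathbb S$ for the unit sphere of $\mathbb R^m$, $\hat v=v/|v|$, and $s_+=\max\{s,0\}$. Convex and conical hulls are denoted by $\operatorname{co}$ and $\operatorname{cone}$.

### 2.1 Directed Graphs

An arc $(j,i)$ means that $i$ hears $j$, and $\mathcal N_i(t)$ is the set of nodes that $i$ hears at time $t$. Time-varying digraphs are piecewise constant, with finitely many switches in bounded time.

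For $T\ge1$, such a graph is *$T$-connected* if, in every interval of length $T$, every nonempty proper set of nodes is entered by some arc for a total time of at least $1$. A fixed strongly connected digraph is $1$-connected. The graphs of [1], with dwell time $\tau_D$ and strongly connected unions over intervals of length $T_0$, are $T$-connected for $T=\lceil1/\tau_D\rceil(T_0+2\tau_D)$.

**Lemma 1.** *Let the graph be $T$-connected and let $\varphi_1,\dots,\varphi_N$ be absolutely continuous real functions on $I=[t_0,t_0+T]$. Then*
$$\max_i\varphi_i(t_0)-\min_i\varphi_i(t_0)\le\int_I\sum_i\Big(|\dot\varphi_i|+\sum_{j\in\mathcal N_i(t)}(\varphi_j-\varphi_i)_+\Big)dt .$$

*Proof.* The set $\bigcup_i\varphi_i(I)$ has measure at most $\int_I\sum_i|\dot\varphi_i|$. Take a level $c$ outside it, between the initial minimum and maximum. Then $\{i:\varphi_i<c\}$ is a nonempty proper set that is constant on $I$. For a total time of at least $1$, some arc $(j,i)$ therefore has $\varphi_i<c<\varphi_j$. Integrate over $c$. □

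### 2.2 Comparison and Averaging

**Lemma 2.** *(i) If absolutely continuous functions satisfy $\dot U_i\le\sum_ja_{ij}(t)(U_j-U_i)+c$ almost everywhere, with $a_{ij}\ge0$, then $\max_iU_i(t)-ct$ is nonincreasing.*

*(ii) Let $F_1,\dots,F_L$ be locally Lipschitz vector fields and $\lambda_1,\dots,\lambda_L$ convex weights. Let $x$ solve $\dot x=\sum_l\lambda_lF_l(x)$ on a compact interval. The trajectory from the same point that cyclically follows each $F_l$ for time $\lambda_lh$ converges uniformly to $x$ as $h\to0$.*

Both facts are standard. In (i), the derivative of the maximum is almost everywhere that of a maximizing $U_i$. In (ii), the error in one period is $O(h^2)$ and Grönwall's inequality applies.

### 2.3 Topology and Projective Geometry

We use the Borsuk–Ulam and Brouwer theorems [17] and the fundamental theorem of projective geometry [18, Section 5.4] in the following forms.

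**Lemma 3.** *(i) For $m\ge2$, a continuous map $h:\mathbb S\to\mathbb S$ with $h(-v)\ne h(v)$ for all $v$ is onto. There is no continuous odd map from a two-dimensional sphere to a circle.*

*(ii) A continuous vector field $h$ on the ball $|g|\le r$ with $\langle h(g),g\rangle<0$ on the boundary has a zero.*

*(iii) A bijection of a real projective space of finite dimension at least two that sends collinear triples to collinear triples is induced by an invertible linear map.*

### 2.4 Convex Analysis

For $\nu\in\mathbb S$ and $0<\vartheta\le1$, let
$$\mathcal P(\nu,\vartheta)=\{p:\langle\nu,p\rangle\ge\vartheta|p|\}.$$
This is a convex cone that contains no line. The next facts are standard [19].

**Lemma 4.** *(i) A finite set of nonzero vectors lies in some $\mathcal P(\nu,\vartheta)$ if and only if its convex hull does not contain $0$.*

*(ii) Let $\mathcal K$ be a finitely generated cone, $y\in\mathbb S$ and $\eta>0$. Suppose $\langle\nu,y\rangle\ge-\eta$ for every $\nu\in\mathbb S$ that is nonnegative on $\mathcal K$. Then the projection $y'$ of $y$ onto $\mathcal K$ satisfies $|y'-y|\le\eta$ and $|y'|\le1$.*

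*(iii) If $f$ is convex with $1$-Lipschitz gradient and $z$ minimizes $f$, then $\langle\nabla f(x),x-z\rangle\ge|\nabla f(x)|^2$.*

## 3 Problem Definition

### 3.1 Objective

Node $i$ holds an estimate $x_i\in\mathbb R^m$ and an objective $f_i:\mathbb R^m\to\mathbb R$. The nodes are to agree on a minimizer of $F=\sum_if_i$.

**A1.** Each $f_i$ is convex with $1$-Lipschitz gradient, and $X_*=\bigcap_i\arg\min f_i$ is nonempty.

Under A1 we have $\arg\min F=X_*$.

### 3.2 Information Flow

**A2.** Node $i$ observes its gradient $g_i=\nabla f_i(x_i)$ and the unordered list of *offsets* $d_{ij}=x_j-x_i$, $j\in\mathcal N_i(t)$.

### 3.3 Computational Capacity

A *memoryless law* is a family of maps $\Phi_k:(\mathbb R^m)^k\times\mathbb R^m\to\mathbb R^m$, $k\ge0$, each symmetric in its first $k$ arguments. The nodes evolve by
$$\dot x_i=\Phi_{|\mathcal N_i(t)|}\big((d_{ij})_{j\in\mathcal N_i(t)};\,g_i\big).\tag{1}$$

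**A3.** Each $\Phi_k$ is locally Lipschitz, and $|\Phi_k(d_1,\dots,d_k;g)|\le\sum_j|d_j|+|g|$.

**Remark 1.** The gain bound fixes the unit of time. If it holds with a factor $\Gamma$, our lower bounds are divided by $\Gamma$.

**Remark 2.** System (1) is the model $\dot x_i=\mathcal J(n_i,g_i)$ of [1] when all nodes form their neighboring information $n_i$ from relative states by the same rule. Some restriction of this kind is needed, since a rule designed for one known graph could simply balance it. We do not assume the injectivity condition of [1], nor any additivity, monotonicity or differentiability.

### 3.4 Problem

Define the residual and the distance to optimal consensus by
$$\rho(x)=\max_{i,j}\max\{|x_i-x_j|,\ |\nabla f_i(x_i)|\},\qquad R(x)=\min_{z\in X_*}\max_i|x_i-z| .$$
They are related to the objective by $\frac12|\nabla f_i(x_i)|^2\le F(x_i)-\min F\le2N\rho(x)R(x)$.

**Definition 1.** The *convergence time* $\tau(N,T,\epsilon)$ of a law is the supremum of
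$$\inf\{t\ge0:\rho(x(t))\le\epsilon R(x(0))\}$$
over all $T$-connected graphs with at most $N$ nodes, all objectives satisfying A1, and all initial states.

**Definition 2.** A law is *convergent* if $\tau(4,T,\epsilon)<\infty$ for all $T\ge1$ and $\epsilon>0$.

The law of [1] is convergent, and so are its variants with state-dependent weights bounded away from zero (Proposition 1). We ask how small $\tau$ can be for a convergent law, which may be chosen with knowledge of $N$, $T$ and $\epsilon$. Assumptions A1–A3 are in force for all memoryless laws below.

## 4 Fixed Graphs

**Theorem 1.** *Let $m\ge3$ and $N\ge5$. For every convergent memoryless law there are a fixed strongly connected digraph with at most $N$ nodes and in-degrees at most two, objectives satisfying A1, and an initial state, such that*
$$\rho(x(t))>\frac{N^{-1/(m-1)}}{140}\,R(x(0))\qquad\text{for all }0\le t\le(3/2)^{\lfloor(N-2)/3\rfloor}.$$

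**Remark 3.** The hard objectives are zero functions and Huber penalties of single linear inequalities. The slow trajectory is an exact solution in which the whole network translates rigidly. An approximate equilibrium would not suffice, because it could be unstable.

**Remark 4.** The proof builds a chain of nodes across $K$ geometrically decreasing scales. A nonlinear law can break such a chain by favoring, at one scale, the neighbor on one side. We offer the law $K+1$ possible directions toward the minimizers and show that each scale protects at most one of them.

In Sections 4.1–4.4 we assume only $m\ge2$, unless stated otherwise.

### 4.1 Formations

A *formation* consists of positions $y_i$, vectors $g_i$ and a velocity $v$, together with finitely many neighbor sets $\mathcal N_i^l$ for each node. These sets are called the *views* of node $i$, and they carry positive weights $\lambda_i^l$ with $\sum_l\lambda_i^l=1$. We require that the union of all arcs be strongly connected and that
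$$\sum_l\lambda_i^l\,\Phi_{|\mathcal N_i^l|}\big((y_j-y_i)_{j\in\mathcal N_i^l};g_i\big)=v\qquad\text{for all }i.$$
The *size* of the formation is $\rho_0=\max_{i,j}\max\{|y_i-y_j|,|g_i|\}$. It has *aperture* $\vartheta$ if all the $-g_i$ lie in one cone $\mathcal P(\nu,\vartheta)$.

**Lemma 5.** *Let a formation with $N$ nodes have size $\rho_0>0$, aperture $\vartheta$ and smallest weight $\lambda_*$. Then*
$$\tau(N,1/\lambda_*,\vartheta/5)\ge\rho_0/|v|,$$
*and the left side is infinite if $\langle g_i,v\rangle\ge0$ for all $i$. If each node has one view, then on that fixed graph there are objectives and a trajectory with $\rho(x(t))>(\vartheta/5)R(x(0))$ for all $t\le\rho_0/|v|$.*

*Proof.* Let $f_i=0$ if $g_i=0$. Otherwise let
$$f_i(x)=\chi_i\big(\langle\hat g_i,x-y_i\rangle+2\rho_0\big),\qquad\chi_i(s)=\int_0^s\min\{r_+,|g_i|\}\,dr .$$
These functions are nonnegative and convex, with $1$-Lipschitz gradients. The point $z=y_1+(3\rho_0/\vartheta)\nu$ has $\langle\hat g_i,z-y_i\rangle\le-2\rho_0$, so every $f_i$ vanishes there. Hence A1 holds and $R(y)\le4\rho_0/\vartheta$.

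We have $\nabla f_i(y_i+tv)=g_i$ for $0\le t\le\rho_0/|v|$, and for all $t\ge0$ if $\langle g_i,v\rangle\ge0$. On this range $x_i(t)=y_i+tv$ solves the system averaged over the views. Its residual is $\rho_0>(\vartheta/5)R(y)$. This proves the last claim.

In general, put $T=1/\lambda_*$ and let every node cycle through its views with period $T/L$, for an integer $L$, in proportion to their weights. The resulting graph is $T$-connected. Let $L\to\infty$ and apply Lemma 2(ii). □

Call a formation *stalled* if its size is positive, $\langle g_i,v\rangle\ge0$ for all $i$, and $0$ is not in the convex hull of the nonzero $g_i$. By Lemmas 4(i) and 5, *a convergent law has no stalled formation with at most four nodes*.

### 4.2 Structure of Convergent Laws

Fix a convergent law. We first show that a suitable gradient can give a node any small velocity.

**Lemma 6.** *For every $r>0$ there is $r'>0$ with the following property. If $k\in\{1,2\}$ and $|d_1|,\dots,|d_k|,|v|\le r'$, then $\Phi_k(d_1,\dots,d_k;g)=v$ for some $|g|\le r$.*

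*Proof.* Place $k+1$ nodes at the origin, on a complete graph, with the same $g\ne0$. This formation is not stalled, so $\langle\Phi_k(0,\dots,0;g),g\rangle<0$. By compactness, $\langle\Phi_k(d_1,\dots,d_k;g)-v,g\rangle<0$ on $|g|=r$ when the $d_j$ and $v$ are small. Apply Lemma 3(ii). □

Let $r_0$ be the value of $r'$ for $r=1$. The next lemma describes the gradient that holds a node at rest against one neighbor.

**Lemma 7.** *There is a continuous odd map $\sigma:\mathbb R^m\setminus\{0\}\to\mathbb S$, constant on rays, with these properties.*

*(i) If $0<|d|\le r_0$ and $\Phi_1(d;g)=0$, then $g\ne0$ and $\hat g=\sigma(d)$.*

*(ii) If $a,b,c$ are nonzero and $a+b+c=0$, then $0\in\operatorname{co}\{\sigma(a),\sigma(b),\sigma(c)\}$.*

*(iii) If $\sigma(a)\ne-\sigma(b)$, then $\sigma$ maps $\operatorname{cone}\{a,b\}\setminus\{0\}$ into $\operatorname{cone}\{\sigma(a),\sigma(b)\}$.*

*Proof.* Let $0<|d|\le r_0$. The equations $\Phi_1(d;g)=0$ and $\Phi_1(-d;g')=0$ are solvable by Lemma 6. Any two solutions give a formation on a two-cycle with $v=0$. It is not stalled, so $g$ and $g'$ are nonzero and point in opposite directions. Thus (i) defines an odd map on the punctured ball. The map is continuous, because solutions can be chosen with $|g|\le1$ and limits of solutions are solutions.

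A three-cycle with offsets $a,b,c$ gives (ii) inside the ball. Taking $b=ka$ shows by induction that $\sigma((k+1)a)=\sigma(a)$ whenever $(k+1)|a|\le r_0$. Hence $\sigma$ is invariant under positive rational scaling, and by continuity it is constant on rays. Extend it along rays, which preserves (ii).

For (iii), apply (ii) to $\alpha a$, $\beta b$ and $-(\alpha a+\beta b)$, with $\alpha,\beta>0$. The third image has a positive coefficient in the resulting convex combination, since $\sigma(a)\ne-\sigma(b)$. □

**Lemma 8.** *Suppose that a positive combination of values $\Phi_k(\,\cdot\,;g)$, all with the same $g$, vanishes. Suppose that between one and three offsets occur in total, each with $0<|d|\le r_0$. Then $0$ lies in the convex hull of the corresponding vectors $\sigma(d)$, together with $-\hat g$ if $g\ne0$.*

*Proof.* Put a center at the origin with vector $g$, and a leaf at each offset $d$. Give the center the views that occur in the combination. Each leaf hears only the center and is held at rest by a vector of direction $-\sigma(d)$. This formation has $v=0$ and at most four nodes, and it is not stalled. □

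Write $\phi(d)=\Phi_1(d;0)$. We next relate the direction in which a node moves to what it observes.

**Lemma 9.** *(i) We have $\phi(d)\ne0$ for $0<|d|\le r_0$. There is a continuous odd map $\omega:\mathbb S\to\mathbb S$ with $\omega(\hat\phi(d))=\sigma(d)$ for all such $d$.*

*(ii) For every $\eta>0$ there is $r_\eta>0$ with the following property. Let $k\le2$, $0<|d_j|\le r_0$, $|g|\le r_\eta$ and $v=\Phi_k(d_1,\dots,d_k;g)\ne0$. Then some $p\in\mathbb S$ satisfies*
$$|p-\omega(\hat v)|\le\eta,\qquad0\in\operatorname{co}\{-p,\sigma(d_1),\dots,\sigma(d_k),-\hat g\},\tag{2}$$
*where $-\hat g$ is omitted if $g=0$.*

*(iii) The map $\omega$ is bijective. Consequently $\hat\phi$ is odd and constant on rays in $0<|d|\le r_0$.*

*Proof.* (i) Lemma 8 with one offset gives $\phi(d)\ne0$. Suppose $\hat\phi(-d)=\hat\phi(d)$. Place two nodes with zero gradients at $0$ and $d$, and let each alternate between hearing the other and hearing nobody. Since $\Phi_0(0)=0$, suitable weights give them equal velocities. This formation is stalled, a contradiction.

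By Lemma 3(i), $\hat\phi$ therefore maps $\Sigma=\{|d|=r_0\}$ onto $\mathbb S$. If $\hat\phi(d')=-\hat\phi(d)$, Lemma 8 gives $\sigma(d')=-\sigma(d)$. Such a $d'$ exists for every $d$, so $\sigma(d)$ depends only on $\hat\phi(d)$. This defines an odd map $\omega$. It is continuous because $\hat\phi:\Sigma\to\mathbb S$ is a continuous surjection of compact metric spaces, hence a quotient map.

(ii) For small $|g|$, the map $Y\mapsto\hat\Phi_1(Y;g)$ on $\Sigma$ is uniformly close to $\hat\phi$. It then separates antipodal points, so it is onto, and it satisfies $|\omega(\hat\Phi_1(Y;g))-\sigma(Y)|\le\eta$. Choose $Y$ with $\hat\Phi_1(Y;g)=-\hat v$ and put $p=-\sigma(Y)$. Lemma 8, for the views $(d_1,\dots,d_k)$ and $(Y)$, gives (2).

(iii) Lemma 5 for a single node gives $|\Phi_0(g)|\ge|g|/\tau(1,1,1/5)$. Since $\Phi_0$ is locally Lipschitz, the maps $\iota_s(y)=\hat\Phi_0(-sy)$, $0<s\le1$, are uniformly Lipschitz on $\mathbb S$. Along some sequence $s\to0$ they converge uniformly to a continuous map $\iota$. By (2) with $k=0$, we have $\omega\circ\iota=\mathrm{id}$. So $\iota$ is injective, and it is onto by Lemma 3(i). Hence $\omega=\iota^{-1}$ and $\hat\phi=\iota\circ\sigma$. □

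### 4.3 Rigidity

In dimension at least three, the directions in which offsets and gradients balance are those of a linear law.

**Lemma 10.** *If $m\ge3$, there is an invertible matrix $A$ such that $\sigma(d)=Ad/|Ad|$.*

*Proof.* The map $\sigma$ induces a continuous map $\bar\sigma$ of the projective space of $\mathbb R^m$. It is onto by Lemma 3(i), and it preserves collinearity by Lemma 7(ii). We show that it is injective.

Suppose $\bar\sigma(a)=\bar\sigma(b)=o$ with $a\ne b$, and take a projective plane $\Pi$ through $a$ and $b$. By Lemma 3(i), $\bar\sigma(\Pi)$ is not contained in a line. By continuity there is $c\in\Pi$, off the line $ab$, with $\bar\sigma(c)\ne o$. The lines $ac$ and $bc$ are both mapped into the line $\ell$ through $o$ and $\bar\sigma(c)$. The set $O=\{x\in\Pi:\bar\sigma(x)\notin\ell\}$ is nonempty, open in $\Pi$, and disjoint from $ac$ and $bc$.

If a line through a point $x\in O$ meets $ac$ at $y$ and $bc$ at $y'$, then $\bar\sigma(y)=\bar\sigma(y')$. Otherwise collinearity would put $\bar\sigma(x)$ on $\ell$.

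Fix $y'\in bc\setminus\{c\}$ and $x\in O$, and let $y$ be the point where $xy'$ meets $ac$. Then $y\notin bc$. For every $y''\in bc$ near $y'$, the line $yy''$ still meets $O$, so $\bar\sigma(y'')=\bar\sigma(y)$. Thus $\bar\sigma$ is locally constant on the connected set $bc\setminus\{c\}$, and equals $o$ there. Continuity gives $\bar\sigma(c)=o$, a contradiction.

By Lemma 3(iii), $\sigma(d)=\pm Ad/|Ad|$. The sign is constant by continuity and can be absorbed into $A$. □

### 4.4 Ladders

A node at position $c$ relative to its only neighbor will be called a *relay*.

**Lemma 11.** *For every $\vartheta\in(0,1]$ there is $r_1>0$ with the following property. If $0<|c|,|v|\le r_1$ and $\sigma(c),\omega(\hat v)\in\mathcal P(\nu,\vartheta)$, then $\Phi_1(-c;g)=v$ for some $g$ with $-g\in\mathcal P(\nu,\vartheta/2)$.*

*Proof.* Put $\eta=\vartheta/2$ and take a solution with $|g|\le r_\eta$ from Lemma 6. In (2), both $p$ and $\sigma(c)$ lie in $\mathcal P(\nu,\vartheta/2)$. Hence $g\ne0$ and $-g\in\operatorname{cone}\{p,\sigma(c)\}$. □

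Let $M:\mathbb R\times\mathbb R^\ell\to\mathbb R^m$ be linear and injective, and put $e=M(1,0)$. For $u\in\mathbb R^\ell$ and $\theta>0$, define the convex cone
$$\mathcal C(u,\theta)=\{M(\xi,b):\ \xi+\langle u,b\rangle\ge\theta|b|\},$$
which contains $e$. A *fan* of order $K$ and aperture $\vartheta$ consists of cones $\mathcal C_j=\mathcal C(u_j,\theta)$ and unit vectors $\nu_j$, $j=0,\dots,K$, such that
$$|u_j-u_{j'}|\ge6\theta\quad(j\ne j'),\qquad\sigma(\mathcal C_j\setminus\{0\})\subset\mathcal P(\nu_j,\vartheta).$$

Fix a fan and a scale $s>0$, and let $H_k=(3/2)^{k-1}s$. For $1\le k\le K$, call $d=M(\xi,b)$ a *$k$-step for $j$* if
$$\xi+\langle u_j,b\rangle=\tfrac34H_k,\qquad\theta|b|\le\tfrac14H_k .$$
All steps have length $O(s)$ as $s\to0$. The definition gives
$$d,\quad d-\tfrac12H_ke,\quad H_ke-\beta d\ \in\ \mathcal C_j\setminus\{0\}\qquad(0\le\beta\le1).\tag{3}$$

**Lemma 12.** *For each $j$, let some of its steps be declared good. Suppose that whenever $d$ is a $k$-step for $j$ and $-d$ is a $k$-step for $j'\ne j$, either $d$ is good for $j$ or $-d$ is good for $j'$. Then some $j$ has a good $k$-step $d_k$ for every $k=1,\dots,K$.*

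*Proof.* Given $k$ and $j\ne j'$, put
$$b=\frac{3H_k}{2}\,\frac{u_j-u_{j'}}{|u_j-u_{j'}|^2},\qquad\xi=-\tfrac12\langle u_j+u_{j'},b\rangle .$$
Then $M(\xi,b)$ is a $k$-step for $j$, and its negative is a $k$-step for $j'$. So for each $k$, at most one index lacks a good $k$-step. There are $K$ values of $k$ and $K+1$ indices. □

Given such a $j$ and numbers $\beta_k\in(0,1]$, the *ladder* is the following network of $3K+2$ nodes, where $1\le k\le K$.

| Node | Position | Hears |
|---|---|---|
| base | $0$ | $P_1$ |
| $P_k$ | $H_ke$ | $U_k$ and $D_k$ |
| $U_k$ | $H_ke+d_k$ | $P_{k+1}$ |
| $D_k$ | $H_ke-\beta_kd_k$ | base |
| $P_{K+1}$ | $H_{K+1}e$ | base |

The ladder is strongly connected. The nodes in the last three rows are relays, and by (3) their positions relative to their neighbors lie in $\mathcal C_j\setminus\{0\}$.

Let $v=\lambda\phi(se)$ with $0<\lambda\le1$, so that $\omega(\hat v)=\sigma(e)\in\mathcal P(\nu_j,\vartheta)$. For small $s$, Lemma 11 gives every relay the velocity $v$, with $-g\in\mathcal P(\nu_j,\vartheta/2)$. Suppose that the base and $P_1,\dots,P_K$ can be given the same velocity with such vectors. We then have a formation of aperture $\vartheta/2$, and by A3,
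$$\frac{\rho_0}{|v|}\ge\frac{H_{K+1}|e|}{s|e|}=(3/2)^K.\tag{4}$$

### 4.5 Proof of Theorem 1

Let $K=\lfloor(N-2)/3\rfloor$ and $\delta=N^{-1/(m-1)}$, and take $A$ from Lemma 10.

*Step 1: the fan.* Take $\ell=m-1$, $M=A^{-1}$ and $\theta=\delta/6$. By comparison of volumes, a maximal $\delta$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $N$ points. Choose $u_0,\dots,u_K$ from it, and let $\nu_j$ be the unit vector along $(1,u_j)$.

If $h=\xi+\langle u_j,b\rangle\ge\theta|b|$, then
$$|(\xi,b)|\le h+\sqrt2|b|\le(1+6\sqrt2)h/\delta,\qquad\langle\nu_j,(\xi,b)\rangle\ge h/\sqrt2 .$$
Since $\sigma(M(\xi,b))$ is the direction of $(\xi,b)$, this is a fan of aperture $\vartheta=\delta/14$.

*Step 2: good steps.* Let $v=\phi(se)$ with $s$ small. Declare a step $d$ good for $j$ if $\Phi_2(d,-d;g)=v$ for some $g$ with $-g\in\mathcal P(\nu_j,\vartheta/2)$. We verify the hypothesis of Lemma 12.

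Let $d$ be a step for $j$ and $-d$ a step for $j'$. Put $\eta=\vartheta/2$. For small $s$ we have $|d|<r_0$, and Lemma 6 gives a solution of $\Phi_2(d,-d;g)=v$ with $|g|<r_\eta$. Let $\mathcal K=\operatorname{cone}\{Ad,-Ad,-g\}$, and let $\nu\in\mathbb S$ be nonnegative on $\mathcal K$.

For small $t>0$, apply Lemma 9(ii) to the offsets $\pm d+tA^{-1}\nu$ and the gradient $g-t\nu$. Every vector in the convex hull in (2), other than $-p$, has a positive inner product with $\nu$. Hence $\langle\nu,p\rangle\ge0$. Letting $t\to0$ gives
$$\langle\nu,\sigma(e)\rangle=\langle\nu,\omega(\hat v)\rangle\ge-\eta .$$
By Lemma 4(ii), there are $\alpha\in\mathbb R$ and $\gamma\ge0$ such that
$$y'=\alpha\sigma(d)-\gamma g,\qquad|y'-\sigma(e)|\le\vartheta/2,\qquad|y'|\le1 .$$
Thus $y'$ is a nonzero element of both $\mathcal P(\nu_j,\vartheta/2)$ and $\mathcal P(\nu_{j'},\vartheta/2)$.

If $\alpha\le0$, then $-\gamma g=y'+|\alpha|\sigma(d)$ is a nonzero element of the first cone. So $\gamma>0$ and $d$ is good for $j$. If $\alpha\ge0$, then $-\gamma g=y'+\alpha\sigma(-d)$ is a nonzero element of the second cone. Since $\Phi_2$ is symmetric, $-d$ is then good for $j'$.

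*Step 3: the slow trajectory.* Take $j$ and $d_1,\dots,d_K$ from Lemma 12, and build the ladder with all $\beta_k=1$. The base has velocity $v$ with zero gradient. Each of $P_1,\dots,P_K$ has velocity $v$ because its step is good. We obtain a formation of aperture $\delta/28$ in which every node has one view. Lemma 5 and (4) prove the theorem. □

## 5 Time-varying Graphs

When the graph may switch, the obstruction already appears in the plane.

**Theorem 2.** *Let $m\ge2$ and $N\ge6$. Every convergent memoryless law satisfies*
$$\tau\Big(N,3,\frac1{20N^2}\Big)\ge(3/2)^{\lfloor(N-2)/4\rfloor}.$$

We now give each node one more real state $q_i$. Along with $d_{ij}$, it observes $s_{ij}=q_j-q_i$. Define
$$a(d,s)=\min\{1,(1+s/|d|)_+\}\qquad(d\ne0),$$
with $a(0,s)=1$ for $s\ge0$ and $a(0,s)=0$ for $s<0$. Writing $a_{ij}=a(d_{ij},s_{ij})$, let
$$\begin{aligned}\dot x_i&=\sum_{j\in\mathcal N_i(t)}a_{ij}\,d_{ij}-g_i,\\ \dot q_i&=\sum_{j\in\mathcal N_i(t)}a_{ij}\,(s_{ij}+2|d_{ij}|)+|g_i|.\end{aligned}\tag{5}$$
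The scalar $q_i$ records the distance traveled by the estimates from which $x_i$ descends. A node ignores a neighbor whose record is too far behind its own.

The function $a$ is homogeneous of degree zero and Lipschitz on the unit sphere of $\mathbb R^{m+1}$. Hence the right side of (5) is globally Lipschitz. The velocity $\dot x_i$ obeys the gain bound of A3. Put
$$\bar\rho=\max\{\rho(x),\max_{i,j}|q_i-q_j|\},\qquad\bar R=\max\{R(x),\max_{i,j}|q_i-q_j|\}.$$
If the $q_i$ start equal, then $\bar R(0)=R(x(0))$.

**Theorem 3.** *Let A1 hold and let the graph be $T$-connected. For every $m$, every $N$ and every initial state of (5), the following hold.*

*(i) For each $\epsilon>0$, we have $\bar\rho(t)\le\epsilon\bar R(0)$ at some time $t\le81N^3T^2/\epsilon^2$.*

*(ii) All $x_i(t)$ converge to the same point of $X_*$.*

*(iii) Suppose $\operatorname{dist}(y,X_*)\le\kappa\max_i|\nabla f_i(y)|$ for all $y$, where $\kappa\ge1$. Then*
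$$R(x(t))\le2^{-\lfloor t/T_*\rfloor}\bar R(0),\qquad T_*=2916\,N^3T^2\kappa^2 .$$

**Remark 5.** Take fixed digraphs, $m\ge1+\log_2N$ and $\epsilon=1/280$. Every convergent memoryless law then needs time $2^{\Omega(N)}$, even if it is designed for that $N$. The single law (5) needs time $O(N^3)$.

### 5.1 Proof of Theorem 2

Let $K=\lfloor(N-2)/4\rfloor$ and $\vartheta=1/(2N^2)$. By Lemma 5 it suffices to find a formation with at most $N$ nodes, aperture $\vartheta/2$, weights at least $1/3$, and $\rho_0/|v|\ge(3/2)^K$. Lemma 10 is unavailable for $m=2$, so we build the fan differently.

*Step 1: a family of cones.* Take orthonormal vectors $e_1,e_2$. Since $\sigma$ is odd, we may replace $e_2$ by $-e_2$ if necessary and assume $|\sigma(e_1)-\sigma(e_2)|\ge\sqrt2$. Put
$$e=\frac{e_1-e_2}{\sqrt2},\qquad e'=\frac{e_1+e_2}{\sqrt2},\qquad M(\xi,b)=\xi e+be',\qquad\zeta(u)=e'-ue .$$
The continuous path $\sigma(\zeta(u))$, $-1\le u\le1$, joins $\sigma(e_1)$ to $\sigma(e_2)$. Project it onto this chord and apply the intermediate value theorem. This partitions $[-1,1]$ into $N^2$ intervals $I=[u^-,u^+]$ with
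$$|\sigma(\zeta(u^-))-\sigma(\zeta(u^+))|\ge2\vartheta .$$
Let $\nu_I$ be the direction of this difference. Both $\sigma(\zeta(u^-))$ and $\sigma(-\zeta(u^+))$ lie in $\mathcal P(\nu_I,\vartheta)$. By Lemma 7(iii), so does the image under $\sigma$ of every nonzero vector in
$$\mathcal C_I=\operatorname{cone}\{\zeta(u^-),-\zeta(u^+)\}.$$
Note that $\zeta(u^-)-\zeta(u^+)=|I|e$, so $e\in\mathcal C_I$. Also $\mathcal C(u,\theta)=\operatorname{cone}\{\zeta(u-\theta),-\zeta(u+\theta)\}$, which lies in $\mathcal C_I$ whenever $I\subset[u-\theta,u+\theta]$.

*Step 2: a short interval or a fan.* Suppose some interval has $|I|\le2^{-K}$. Consider a three-cycle in which a node at $0$ hears a node at $s|I|e$, which hears a node at $s\zeta(u^-)$, which hears the first node. Give the first node zero gradient, and put $v=\phi(s|I|e)$.

The other two nodes are relays, with relative positions $-s\zeta(u^+)$ and $s\zeta(u^-)$ in $\mathcal C_I$. For small $s$, Lemma 11 gives a formation of aperture $\vartheta/2$. It has $\rho_0\ge s$ and $|v|\le2^{-K}s$, as required.

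Otherwise all lengths lie in $(2^{-K},2]$, which consists of $K+1$ dyadic ranges. Since $N\ge3(K+1)$, one range $(\theta,2\theta]$ contains the lengths of at least $6K+1$ intervals. Their consecutive midpoints are more than $\theta$ apart. Taking every sixth midpoint gives a fan of order $K$ and aperture $\vartheta$.

*Step 3: the ladder.* Take $s$ small, and declare a step $d$ good if $|\phi(d)|\le|\phi(-d)|$. The hypothesis of Lemma 12 clearly holds, so we obtain $j$ and good steps $d_1,\dots,d_K$. By Lemma 9(iii) and the intermediate value theorem, there are $\beta_k\in(0,1]$ with
$$\phi(d_k)+\phi(-\beta_kd_k)=0 .$$
Build the ladder with these $\beta_k$ and with $v=\phi(se)/3$. For each $k\le K$, add a relay $E_k$ at $(H_k+s)e$ that hears the base. Lemma 11 applies to these relays as well.

Give the base and $P_1,\dots,P_K$ zero gradients. The base has the view $\{P_1\}$ with weight $1/3$ and the empty view with weight $2/3$. The node $P_k$ has the views $\{U_k\}$, $\{D_k\}$ and $\{E_k\}$, each with weight $1/3$. All these nodes have velocity $v$. The formation has $4K+2\le N$ nodes and satisfies (4). □

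### 5.2 Proof of Theorem 3

A persistent residual forces $\sum_iq_i$ to grow linearly in time, whereas convexity lets it grow only like $\sqrt t$. We prove these two facts in turn.

*Step 1: the residual is bounded by the growth of $q$.* Checking the cases $s\ge0$, $-|d|<s<0$ and $s\le-|d|$ gives
$$a(d,s)(s+2|d|)\ge\max\{a(d,s)|d|,\ (s+|d|)_+\}.$$
Hence
$$|\dot x_i|\le\dot q_i,\qquad|g_i|\le\dot q_i,\qquad\sum_{j\in\mathcal N_i(t)}(s_{ij}+|d_{ij}|)_+\le\dot q_i.\tag{6}$$
Fix $t_0$ and let $\Delta=\sum_i(q_i(t_0+T)-q_i(t_0))$. For a unit vector $u$, apply Lemma 1 to $\varphi_i=q_i+\langle u,x_i\rangle$. By (6), $\varphi_i(t_0)-\varphi_j(t_0)\le3\Delta$ for all $i,j$. Since $u$ is arbitrary,
$$|q_i-q_j|+|x_i-x_j|\le3\Delta\quad\text{at time }t_0 .$$
Next, $|g_i|\le\Delta/T\le\Delta$ at some instant of $[t_0,t_0+T]$, and $x_i$ moves by at most $\Delta$ in this interval. Therefore $|g_i(t_0)|\le2\Delta$. Altogether,
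$$\bar\rho(t_0)\le3\sum_i\big(q_i(t_0+T)-q_i(t_0)\big).\tag{7}$$

*Step 2: $q$ grows slowly.* For $z\in X_*$, put $V_i=|x_i-z|^2$. The identity $2\langle x_i-z,d_{ij}\rangle=V_j-V_i-|d_{ij}|^2$ and Lemma 4(iii) give
$$\dot V_i\le\sum_{j\in\mathcal N_i(t)}a_{ij}\big(V_j-V_i-|d_{ij}|^2\big)-2|g_i|^2.\tag{8}$$
By Lemma 2(i), $\max_iV_i$ is nonincreasing for each $z$, and hence so is $R(x(t))$.

For $\lambda>0$, let $W_i=V_i+2\lambda q_i$. Then
$$\begin{aligned}\dot W_i&\le\sum_{j\in\mathcal N_i(t)}a_{ij}\big(W_j-W_i+4\lambda|d_{ij}|-|d_{ij}|^2\big)+2\lambda|g_i|-2|g_i|^2\\&\le\sum_{j\in\mathcal N_i(t)}a_{ij}(W_j-W_i)+4N\lambda^2 .\end{aligned}$$
Choose $z$ attaining $R(x(0))$. Lemma 2(i) yields
$$\max_iq_i(t)-\max_iq_i(0)\le\inf_{\lambda>0}\Big(\frac{\bar R(0)^2}{2\lambda}+2N\lambda t\Big)=2\bar R(0)\sqrt{Nt}.$$
The initial values of $q$ differ by at most $\bar R(0)$. So for $t\ge1$,
$$\sum_i\big(q_i(t)-q_i(0)\big)\le3N^{3/2}\bar R(0)\sqrt t.\tag{9}$$

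*Step 3: conclusion.* Sum (7) over $t_0=0,T,\dots,(L-1)T$ and use (9). This gives
$$\min_{0\le l<L}\bar\rho(lT)\le9N^{3/2}\bar R(0)\sqrt{T/L}.$$
Taking $L=\lceil81N^3T/\epsilon^2\rceil$ proves (i).

The trajectory $x(t)$ is bounded and its residual has infimum zero. Its closure therefore contains a point $(z,\dots,z)$ with $z\in X_*$. Since $\max_i|x_i(t)-z|$ is nonincreasing, (ii) follows.

Under the error bound, $|\nabla f_i(x_1)|\le2\rho(x)$ gives $R(x)\le(1+2\kappa)\rho(x)$. Thus $\bar R\le3\kappa\bar\rho$. By (i) with $\epsilon=1/(6\kappa)$, from any starting time $\bar R$ falls to half its value within time $T_*$. Repeating this and using the monotonicity of $R(x(t))$ proves (iii). □

### 5.3 Discussion: Sharpness

The first proposition shows that the usual laws are convergent in the sense of Definition 2. Its proof is in Appendix A.1.

**Proposition 1.** *Let $\Phi_k(d_1,\dots,d_k;g)=\sum_ja_jd_j-g$, where the weights may depend on all arguments and satisfy $0<a_*\le a_j\le a^*\le1$. Then*
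$$\tau(N,T,\epsilon)\le4N^3T^2\,e^{a^*N^2T}\,(N/a_*)^N/\epsilon^2 .$$

Take all weights equal to $1/(N^2T)$. For the parameters of Theorems 1 and 2, the best memoryless convergence time then lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

The second proposition shows that the hypothesis $m\ge2$ in Theorem 2 cannot be dropped. In particular, the lower bounds cannot be reduced to a scalar example. Its proof is in Appendix A.2.

**Proposition 2.** *Let $m=1$. For every $N\ge2$ and $T\ge1$ there is a convergent memoryless law with $\tau(N,T,\epsilon)\le640N^{10}T^3/\epsilon$ for all $\epsilon>0$.*

## 6 Conclusions

For identical nodes with relative measurements, exponential time on directed graphs is a limit of memoryless optimization in every dimension above one. Convergence on four nodes imposes enough structure on a law to construct a slow network of any size. One additional scalar per node removes the obstruction without any global information.

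The lower bounds do not cover laws that use absolute positions, node identifiers or a clock, or laws that fail to be convergent. Other open questions are whether a fixed graph always suffices for $m=2$, and what the optimal polynomial is with one auxiliary scalar.

## Appendix

### A.1 Proof of Proposition 1

The bound increases with $N$, so assume that there are exactly $N$ nodes. Choose $z$ attaining $R(x(0))$. Inequality (8) holds for the present weights, so $V=\max_iV_i$ is nonincreasing. Fix $t_0$, and put $\rho=\rho(x(t_0))$, $I=[t_0,t_0+T]$ and
$$\Delta=\int_I\sum_i\Big(\sum_{j\in\mathcal N_i(t)}|d_{ij}|+|g_i|\Big)dt,\qquad B_i=\sum_{j\in\mathcal N_i(t)}|d_{ij}|^2+|g_i|^2 .$$
The nodes travel a total distance of at most $\Delta$ during $I$. Lemma 1 with $\varphi_i=\langle u,x_i\rangle$, and the gradient estimate used for (7), give $\rho\le2\Delta$. By the Cauchy–Schwarz inequality, some node has $\int_IB_i\ge\rho^2/(4N^3T)$.

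For $t\ge t_0$, let $Y_i(t)=e^{a^*N(t-t_0)}(V(t_0)-V_i(t))\ge0$. By (8),
$$\dot Y_i\ge a_*\sum_{j\in\mathcal N_i(t)}Y_j+a_*B_i .$$
So some node has $Y_i(t_0+T)\ge a_*\rho^2/(4N^3T)$.

Suppose that $Y_i\ge\beta$ on a nonempty proper set of nodes. During the next $T$ time units, the sum of the $Y_i$ over its complement gains at least $a_*\beta$. One more node then has $Y_i\ge a_*\beta/N$. After $N$ intervals in all, we obtain
$$V(t_0)-V(t_0+NT)\ge e^{-a^*N^2T}\Big(\frac{a_*}{N}\Big)^N\frac{\rho^2}{4N^2T}.$$
Sum over $t_0=0,NT,2NT,\dots$ and use $V(0)=R(x(0))^2$. □

### A.2 Proof of Proposition 2

Put $P=4N^3T$. Let $\psi$ be the continuous function on $[0,\infty)$ that, for every integer $k$, equals $P^{2k}$ on $[P^{2k},P^{2k+2}/2]$ and is affine on $[P^{2k+2}/2,P^{2k+2}]$. Set $\phi(d)=\psi(d)$ for $d\ge0$ and $\phi(d)=-\psi(P|d|)/P$ for $d<0$. We use the law
$$\dot x_i=\sum_{j\in\mathcal N_i(t)}\phi(d_{ij})-g_i .$$
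The function $\phi$ is Lipschitz and $P^{-2}\le\phi(d)/d\le1$. So the law is convergent by Proposition 1.

If $v$ is an even power of $P$, then
$$\phi(d)\ge v\quad(d\ge v),\qquad\phi(d)\ge-v/P\quad(d\ge-Pv/2).\tag{10}$$
The reflected function $-\phi(-d)$ satisfies (10) for odd powers. We may therefore reflect the line when convenient.

Choose $z$ attaining $R(x(0))$. The interval $J(t)=\operatorname{co}\{z,x_1(t),x_2(t),\dots\}$ shrinks with time, and its initial length is at most $2R(x(0))$. Fix $t_0$ with $\rho=\rho(x(t_0))>0$, and let $b$ be the left endpoint of $J(t_0)$.

*Claim.* After reflection if necessary, $z\ge b+\rho/(2N)$, and some node has $x_i(t_1)\ge b+\rho/(2N)$ at a time $t_1\in[t_0,t_0+1]$.

If $\rho$ is the diameter of the states, reflect so that $z$ is at least the midpoint of their range, and take $t_1=t_0$. Otherwise we may assume $f_i'(x_i(t_0))=-\rho$, which gives $z\ge b+\rho$. As long as $x_i<b+\rho/(2N)$, we have $-g_i\ge\rho-\rho/(2N)$, and each neighbor contributes at least $-\rho/(2N)$. Thus $\dot x_i\ge\rho/2$, which proves the claim.

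Choose $v$ satisfying (10) with $\rho/(4N^2P^2)\le v\le\rho/(4N^2)$. On $[t_1,t_1+4N^2T]$, define
$$\xi_i(t)=\min\{x_i(t)-b,\ 2Nv\}+Nv(t-t_1)/P .$$
The last term is at most $v$. Hence $0\le\xi_i\le(2N+1)v$, and $\max_i\xi_i(t_1)=2Nv$.

When $x_i<b+2Nv$, we have $x_i<z$ and therefore $-g_i\ge0$. By (10), each $\xi_i$ is nondecreasing. Moreover $\dot\xi_i\ge v$ whenever $i$ hears a node with $\xi_j\ge\xi_i+v$.

Suppose that $\min_i\xi_i<2v$ at the start of an interval of length $T$. Then two consecutive values of $\xi$ are at least $2v$ apart. Either a node below this gap gains $v$ during the interval, or the gap stays at least $v$ and is crossed by arcs from above for a total time of at least $1$. In both cases $\sum_i\xi_i$ gains at least $v$.

This cannot happen in all $4N^2$ intervals. So at some time $\min_i\xi_i\ge2v$, and then $\min_ix_i\ge b+v$. Thus $J$ loses length at least $\rho/(4N^2P^2)$ within time $5N^2T$ of $t_0$. Summing gives
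$$\tau(N,T,\epsilon)\le5N^2T\cdot8N^2P^2/\epsilon=640N^{10}T^3/\epsilon .\qquad\square$$
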